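# Zooming in Parameter Space for Reinforcement Learning with Linear Optimal Action Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with an optimal action-value function that is linear in $d$ known features can require $2^{\Omega(\min\{d,H\})}$ episodes, where $H$ is the horizon. Known upper bounds are far larger when the horizon is long: they are exponential in $H$, or their rate in the number of episodes $K$ degrades with $d$. We close this gap in the original formulation of the problem, in which one parameter vector serves all steps. We propose ZoomLin, an online algorithm that zooms in the space of parameters. With returns in $[0,1]$ and no assumption on the dynamics, its regret is $\tilde O(d^3\sqrt{2^dK})$, and the horizon enters only through logarithms. We also prove that the base $2$ cannot be lowered, already for horizons polynomial in $d$. Over long horizons, the minimax sample complexity is therefore $2^{d\pm o(d)}/\epsilon^2$ up to logarithmic factors. The algorithm also tolerates an unknown misspecification error and an arbitrary state-dependent offset in the action values.

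## 1 Introduction

A reinforcement learning (RL) agent in a large state space has to generalize. One of the weakest assumptions that permits this is *linear realizability*: the optimal action-value function $Q^\star$ is a linear combination of $d$ known features, and the environment is otherwise arbitrary.

Weisz et al. (2021a) and Wang et al. (2021) proved that this problem can require $2^{\Omega(\min\{d,H\})}$ samples. That rules out polynomial bounds, but does not determine the complexity. Two kinds of general upper bound are available. Discretization needs $(H/\epsilon)^{O(d)}$ episodes to find an $\epsilon$-optimal policy, and its regret grows as $K^{(d+1)/(d+2)}$. Least-squares value iteration has the parametric rate $1/\epsilon^2$, but it uses a simulator and pays a factor $d^{O(H)}$. This leaves a basic question.

> *When the horizon is long, is linearity of $Q^\star$ worth more than the Lipschitz continuity it implies? Is regret $f(d)\,\mathrm{poly}(H)\sqrt K$ achievable, and what is the smallest possible $f$?*

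ZoomRL (Touati et al., 2020) needs regularity of $Q^\star$ only. It halves its resolution once the statistical error has fallen below it, and its regret is bounded by counting balls over dyadic scales. At resolution $r$ it may have to pay for all $r^{-d}$ balls. Our analysis also counts over scales, but in the space of parameters. There, convexity lets the learner pay only for the ratio between the counts at two consecutive scales, which is $2^d$.

The mechanism is as follows. Each candidate parameter predicts how much a trajectory has lost through suboptimal actions. If the agent acts greedily for a vector $z$, this prediction is convex in the candidate and vanishes at $z$. Zooming towards $z$ therefore shrinks the prediction. If a shrunken copy of the candidates' convex hull still contains many candidates, they cannot all predict the observed loss. We show that a suitable $z$ always refutes roughly a $2^{-d}$ fraction of them.

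Our algorithm, ZoomLin, has regret $\tilde O(d^3\sqrt{2^dK})$. To our knowledge, no bound of the form $f(d)\,\mathrm{poly}(H)\sqrt K$ was known under linear realizability alone, for any $f$. We also show that $2^d$ cannot be replaced by $(2-\eta)^d$ for any $\eta>0$. Throughout, the features may depend on the step but the parameter does not, as in Weisz et al. (2021a). The results are statistical, and the running time is not polynomial in $d$.

## 2 Related Work

**Linear realizability:** Weisz et al. (2021a) give the first exponential lower bound, together with the $d^{O(H)}$ upper bound for planning. Wang et al. (2021) show that online learning stays exponentially hard under a constant suboptimality gap. Both sets of hard instances use a single parameter vector and exponentially many actions, and neither identifies the base of the exponential. Weisz et al. (2022) obtain exponential lower bounds with polynomially many actions.

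Polynomial guarantees are known under further assumptions. Examples are deterministic systems (Wen and Van Roy, 2013), Bellman completeness (Zanette et al., 2020), linearity of both $Q^\star$ and $V^\star$ (Du et al., 2021), and linearity of the action values of all policies (Weisz et al., 2023; Ke et al., 2026). With a simulator, it suffices that $V^\star$ is linear and the number of actions is constant (Weisz et al., 2021b). We make none of these assumptions.

**Adaptive discretization:** Zooming originates in Lipschitz bandits (Kleinberg et al., 2008; Slivkins, 2014). Song and Sun (2019), Sinclair et al. (2019) and Touati et al. (2020) obtain regret $\mathrm{poly}(H)K^{(d+1)/(d+2)}$ when $Q^\star$ is Lipschitz. Their results apply to our problem through the distance between feature vectors. Maran et al. (2024) combine partitions with linear models under a completeness condition.

**Tools from other areas:** Writing the loss of a policy as a sum of action gaps is standard (Kakade and Langford, 2002). Fitting a parametric model of these gaps to observed returns goes back to Murphy (2003) and Robins (2004).

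Our counting lemma is a robust relative of the argument by which Danzer and Grünbaum (1962) bound the size of antipodal sets by $2^d$. It uses the familiar fact that additive energy is unchanged by reflecting a summand (Tao and Vu, 2006).

Our lower bound takes from Weisz et al. (2021a) and Wang et al. (2021) the idea of making the signal decay unless the learner guesses the parameter. The sharp base relies on the acute sets of Gerencsér and Harangi (2019).

## 3 Problem Statement

### 3.1 Episodic Reinforcement Learning and Regret

We consider a Markov decision process (MDP) with a measurable state space, a finite action set of any size, and horizon $H$. Each episode starts from an independent draw from a fixed, unknown distribution. Rewards may be random. They are nonnegative, and from any step and state their sum is at most $1$ almost surely. For per-step rewards in $[0,1]$, divide all values by $H$.

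We write $V_h^\pi$, $V^\star_h$ and $Q_h^\star$ for the usual value functions. Let $J(\pi)=\mathbb E V_1^\pi(s_1)$ and $J^\star=\mathbb E V_1^\star(s_1)$. In episode $k$ the learner follows a policy $\pi_k$, visits $(s_h^k,a_h^k)_{h\le H}$ and collects the return $Y_k\in[0,1]$. Its regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(J^\star-J(\pi_k)\big).$$

### 3.2 Parameter space

The learner knows features $\phi_h(s,a)\in\mathbb R^d$ of Euclidean norm at most $1$, and a number $B\ge1$.

**Assumption 3.1 (Linear $Q^\star$).** There is $\theta^\star\in\mathbb R^d$ with $\|\theta^\star\|\le B$ such that $Q_h^\star(s,a)=\langle\phi_h(s,a),\theta^\star\rangle$ for all $h,s,a$.

For $z\in\mathbb R^d$, let $\pi_z$ be the policy that maximizes $\langle\phi_h(s,a),z\rangle$, with a fixed rule for ties. The *true gap* of episode $k$ and the gap *predicted* by $\theta$ are

$$g_k^\star=\sum_{h=1}^H\big(V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\big),\qquad g_k(\theta)=\sum_{h=1}^H\max_a\big\langle\phi_h(s_h^k,a)-\phi_h(s_h^k,a_h^k),\theta\big\rangle .$$

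The function $g_k$ is observable, convex and $2H$-Lipschitz. It vanishes at $z$ if $\pi_k=\pi_z$. Under Assumption 3.1, $g_k(\theta^\star)=g_k^\star$.

Put $\gamma=1/(2HK\sqrt d)$ and $R=\lceil B/\gamma\rceil$, and consider the grid $\Theta_0=\gamma\{-R,\dots,R\}^d$. The grid point $\theta^\circ$ nearest to $\theta^\star$ satisfies

$$|g_k(\theta^\circ)-g_k^\star|\le b\quad\text{for all }k, \tag{1}$$

with $b=1/K$. For a failure probability $p\in(0,1)$, we define

$$L=\lfloor d\log_2(3R)\rfloor+1,\qquad \Lambda=2^{d+2},\qquad \imath=\log(4K^2/p),\qquad \beta_n=5\sqrt{\imath/n}.$$

Note that $|\Theta_0|\le(3R)^d<2^L$ and $L=O(d\log(2dBHK))$.

## 4 The ZoomLin algorithm

ZoomLin keeps a set $\Theta\subseteq\Theta_0$ of candidates, an optimistic target $v$ for $J^\star$, and a resolution $\sigma$. It acts greedily for a point chosen from the geometry of $\Theta$.

**Definition 4.1 (Zoom center).** A point $z\in\mathbb R^d$ is a *zoom center* of $\Theta$ if the following holds. For every convex $G:\mathbb R^d\to\mathbb R$ with $G(z)=0$, and all $0<a\le a'<(1+1/d)a$,

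$$\big|\{\theta\in\Theta:G(\theta)\notin[a,a']\}\big|\ \ge\ \frac{|\Theta|}{\Lambda L^2}.$$

Lemma 6.1 constructs a zoom center for every nonempty $\Theta\subseteq\Theta_0$. It may lie outside the convex hull of $\Theta$.

A *round* plays $\pi_z$ repeatedly. After $n$ episodes of the round, let $\bar Y_n$ be the average return and $G_n$ the average of the functions $g_k$. Let $D_n=v-\bar Y_n$ be the observed deficit. A round ends in one of two ways.

- If the statistical error $\beta_n$ reaches the resolution, the policy is *accepted* and the resolution is halved.
- If the deficit becomes significant first, the algorithm makes a *cut*. It discards the candidates whose prediction $G_n(\theta)$ disagrees with $D_n$.

A *phase* is a sequence of rounds with the same target and resolution. It *fails* if no candidate is left, and the target is then lowered. A *level* consists of all phases at one resolution.

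**Comparison with Touati et al. (2020):**

1. Our acceptance rule resembles their activation rule, which halves a radius when $1/\sqrt n$ falls below it.
2. ZoomRL covers state-action pairs by balls and pays for each ball. ZoomLin counts over nearly dyadic scales in parameter space and pays for one doubling.
3. ZoomRL propagates estimates from step to step. ZoomLin tests whole trajectories and needs only the total return of an episode.
4. ZoomRL allows an unrelated function at each step, whereas we use a common parameter.

**Algorithm 1: ZoomLin** (stopped after $K$ episodes)

```
v ← 1
for σ = 1, 1/2, 1/4, ...                                // level
    repeat at most 22d times                            // phase
        Θ ← Θ_0
        while Θ is nonempty                             // round
            z ← a zoom center of Θ
            play π_z for n = 1, 2, ... episodes,
                until β_n ≤ σ or D_n > 9d·β_n
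            if β_n ≤ σ: accept π_z and go to the next level
            Θ ← {θ ∈ Θ : |G_n(θ) − D_n| ≤ 3β_n}         // cut
        v ← v − σ                                       // the phase failed
    play the last accepted policy until the end         // fallback
```

The fallback is needed only in the misspecified case.

## 5 Main results

We begin with the upper bound.

**Theorem 5.1 (Worst case guarantee).** Under Assumption 3.1, with probability at least $1-p$, ZoomLin satisfies

$$\mathrm{Regret}(K)\le 950\,\imath\,(dL)^{3/2}\sqrt{2^dK}=\tilde O\big(d^3\sqrt{2^dK}\big).$$

In particular, the uniform mixture of $\pi_1,\dots,\pi_K$ is $\epsilon$-optimal for some $K=\tilde O(d^62^d/\epsilon^2)$.

The hidden factors are polylogarithmic in $d,B,H,1/p$ and $K$. In the sample bound, the factor $2^d$ inside these logarithms adds a fixed power of $d$. Nothing depends on the number of states or actions.

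The next result shows that the factor $2^d$ is necessary.

**Theorem 5.2 (Lower bound).** For every $\eta\in(0,1)$ there is $C$ such that the following hold for all $d\ge C$ and $H\ge Cd^5$, over finite MDPs that satisfy Assumption 3.1 with $B=2$.

(a) For every $K$ and every algorithm, some such MDP has

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac1{Cd^{12}}\min\Big\{K,\sqrt{2^{(1-\eta)d}K}\Big\}.$$

(b) Let $\epsilon\le1/(Cd^{12})$. If an algorithm returns an $\epsilon$-optimal policy with probability $3/4$ after $K$ episodes in every such MDP, then $K\ge2^{(1-\eta)d}/(Cd^{19}\epsilon^2)$.

Both parts hold even if the transitions are deterministic and known.

For $H\ge d^6$ and $K\ge 2^d$, the minimax regret is thus $\sqrt{2^{d\pm o(d)}K}$ up to logarithmic factors.

**Comparison with the Lipschitz setting:** For Lipschitz $Q^\star$ the exponent $(d+1)/(d+2)$ cannot be improved, even when $H=1$ (Slivkins, 2014). By Theorem 5.1, linearity lowers it to $1/2$ for every horizon.

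**Logarithmic dimension:** If $d=O(\log H)$, Theorem 5.1 gives a sample complexity polynomial in $H$ and $1/\epsilon$. Both $(H/\epsilon)^d$ and $d^H$ are superpolynomial when $d$ is of order $\log H$.

### 5.1 Result for the Misspecified Case

The algorithm uses only differences between action values at the same state, so a weaker assumption suffices.

**Assumption 5.3 (Approximately linear advantages).** There are $\theta^\star$ with $\|\theta^\star\|\le B$ and arbitrary functions $w_h$ such that, for all $h,s,a$,

$$|Q_h^\star(s,a)-w_h(s)-\langle\phi_h(s,a),\theta^\star\rangle|\le\zeta .$$

**Theorem 5.4 (Regret bound in the misspecified case).** Under Assumption 5.3, with probability at least $1-p$, ZoomLin satisfies

$$\mathrm{Regret}(K)\le950\,\imath\,(dL)^{3/2}\sqrt{2^dK}+66d+132\,dHK\zeta .$$

It needs to know neither $\zeta$ nor the functions $w_h$.

## 6 Proof Outline

This section proves Theorem 5.1, apart from two lemmas whose proofs are in Appendix C. It then describes the lower bound. The main step is the existence of zoom centers.

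**Lemma 6.1 (Zooming).** Every nonempty $\Theta\subseteq\Theta_0$ has a zoom center.

*Proof.* **Scales.** Define integers $c_1=1$ and $c_{i+1}=\lceil(1+1/d)S_i\rceil$, where $S_i=c_1+\dots+c_i$. Then $S_{i+1}+1\le(2+1/d)(S_i+1)$, so $S_L\le(2+1/d)^L$.

Let $\xi_1,\xi_1',\dots,\xi_L,\xi_L'$ be independent and uniform on $\Theta$. For $I\subseteq[L]$, define the collision probability

$$\mathrm{coll}(I)=\Pr\Big[\sum_{i\in I}c_i(\xi_i-\xi_i')=0\Big],\qquad\mathrm{coll}(\emptyset)=1.$$

The sum $\sum_{i\le L}c_i\xi_i$ takes at most $(2RS_L+1)^d\le(3RS_L)^d$ values. By Cauchy–Schwarz and the bound $(2+1/d)^d<2^{d+1}$,

$$\mathrm{coll}([L])\ge(3R)^{-d}(2+1/d)^{-dL}>\Lambda^{-L}.$$

Choose $I$ to maximize $\Lambda^{|I|}\mathrm{coll}(I)$. The last display shows that $I\neq\emptyset$. By maximality,

$$\mathrm{coll}(I\setminus\{i\})\le\Lambda\,\mathrm{coll}(I)\quad\text{for all }i\in I. \tag{2}$$

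**The center.** Let $t=\max I$ and

$$U=c_t\xi_t-\sum_{i\in I\setminus\{t\}}c_i\xi_i .$$

Write $P(u)=\Pr[U=u]$ and $P_i(u\mid\theta)=\Pr[U=u\mid\xi_i=\theta]$. Each $\xi_i-\xi_i'$ is symmetric, so collision probabilities do not depend on the signs of the coefficients. Conditioning on $\xi_i$ replaces one summand by a constant. Hence

$$\sum_uP(u)^2=\mathrm{coll}(I),\qquad\sum_uP_i(u\mid\theta)^2=\mathrm{coll}(I\setminus\{i\}).$$

For $P(u)>0$, set

$$\chi(u)=\frac1{|\Theta|}\sum_{i\in I}\sum_{\theta\in\Theta}\Big(\frac{P_i(u\mid\theta)}{P(u)}\Big)^2 .$$

By (2), $\sum_uP(u)^2\chi(u)\le L\Lambda\sum_uP(u)^2$. We can therefore fix $u$ with $P(u)>0$ and $\chi(u)\le L\Lambda$. Put

$$\rho=\sum_{i\in I\setminus\{t\}}\frac{c_i}{c_t}\le\frac d{d+1},\qquad z=\frac{u}{(1-\rho)c_t}.$$

On the event $U=u$, we have the convex combination

$$\xi_t=(1-\rho)z+\sum_{i\in I\setminus\{t\}}\frac{c_i}{c_t}\,\xi_i. \tag{3}$$

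**The cut.** Take $G,a,a'$ as in Definition 4.1, and let $E=\{\theta\in\Theta:G(\theta)\notin[a,a']\}$. Suppose that $U=u$ and that no $\xi_i$ with $i\in I$ lies in $E$. Convexity and (3) give $a\le G(\xi_t)\le\rho a'<a$, which is impossible. The union bound, Bayes' rule and Cauchy–Schwarz now yield

$$1\le\sum_{i\in I}\Pr[\xi_i\in E\mid U=u]=\frac1{|\Theta|}\sum_{i\in I}\sum_{\theta\in E}\frac{P_i(u\mid\theta)}{P(u)}\le\sqrt{\frac{L|E|}{|\Theta|}\,\chi(u)} .$$

Thus $|E|\ge|\Theta|/(\Lambda L^2)$. ∎

This lemma applies directly to the empirical function $G_n$. We therefore need concentration only for the true gaps and the returns.

**Lemma 6.2 (Concentration).** There is an event $\mathcal E$ of probability at least $1-p$ on which every set $W$ of $n\ge\imath$ consecutive episodes satisfies

$$\Big|\frac1n\sum_{k\in W}(Y_k+g_k^\star-J^\star)\Big|\le\beta_n,\qquad\Big|\frac1n\sum_{k\in W}\big(Y_k-J(\pi_k)\big)\Big|\le\beta_n .$$

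The next lemma relates the target to the policies played and to the optimal value.

**Lemma 6.3 (Optimism).** Suppose that (1) holds for some $b$. On $\mathcal E$:

(a) If a round with policy $\pi$ continues after $n\ge1$ episodes, then $J(\pi)\ge v-10d\beta_n$.

(b) If $\pi$ is accepted at resolution $\sigma$, then $J(\pi)\ge v-11d\sigma$.

(c) Throughout every level with $\sigma\ge b$, we have $v\ge J^\star$, and the fallback is not reached.

### 6.1 Regret Analysis

**Bounding the number of rounds:** At a cut, $G_n$ is convex, $G_n(z)=0$ and $D_n>9d\beta_n\ge3(2d+1)\beta_n$. The numbers $a=D_n-3\beta_n$ and $a'=D_n+3\beta_n$ therefore satisfy the conditions of Definition 4.1. So each cut removes at least a fraction $1/(\Lambda L^2)$ of $\Theta$. As $|\Theta_0|<2^L$, a phase has at most $\Lambda L^3$ rounds.

Acceptance at resolution $2^{-j}$ takes at least $25\imath\,4^j\ge4^{j+1}$ episodes. Hence every level that is started has $\sigma\ge K^{-1/2}$, and there are at most $1+\log_4K\le\imath$ levels. The total number of rounds is at most

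$$M=\imath\cdot22d\cdot\Lambda L^3=88\,\imath\,dL^32^d. \tag{4}$$

This count does not use realizability.

**Bounding the loss in a round:** Work on $\mathcal E$, and consider a round of length $n$ with policy $\pi$. We use $v-J(\pi)\le1$ for its first episode and Lemma 6.3(a) for the others:

$$n\big(v-J(\pi)\big)\le1+\sum_{m=1}^{n-1}10d\beta_m\le101\,d\sqrt{\imath n}.$$

Let $v_k$ be the target in episode $k$. Summing over rounds with Cauchy–Schwarz and (4),

$$\sum_{k\text{ before the fallback}}\big(v_k-J(\pi_k)\big)\le101\,d\sqrt{\imath MK}\le950\,\imath\,(dL)^{3/2}\sqrt{2^dK}. \tag{5}$$

Under Assumption 3.1, every level has $\sigma\ge K^{-1/2}\ge b$. By Lemma 6.3(c), $v_k\ge J^\star$ for all $k$ and there is no fallback. Thus (5) proves Theorem 5.1. ∎

### 6.2 Lower Bound

To defeat zooming, we need many candidates of which no two fit in a shrunken copy of their convex hull. We use a quantitative form of antipodality.

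**Definition 6.4.** Points $x_1,\dots,x_N$ of norm at most $1/2$ are *$\tau$-antipodal* if, for all $i\ne j$, there is $f_{ij}$ with $\|f_{ij}\|\le1$ and

$$\langle f_{ij},x_i-x_l\rangle\ge\tau\ \ \text{for all } l\ne i,\qquad\langle f_{ij},x_l-x_j\rangle\ge\tau\ \ \text{for all } l\ne j.$$

The margin $\tau$ determines the horizon of the hard instance, so it must be at least inverse polynomial in $d$.

**Lemma 6.5 (Antipodal sets with a polynomial margin).** For every $\eta\in(0,1)$ there is $C_0$ such that, for all $d\ge C_0$, the space $\mathbb R^{d-1}$ contains $N=\lceil2^{(1-\eta)d}\rceil$ points that are $\tau$-antipodal with $\tau=1/(C_0d^2)$.

At all but one of these points, any affine function is a maximum of flatter affine functions.

**Lemma 6.6 (Flattening).** Let $X=\{x_1,\dots,x_N\}$ be $\tau$-antipodal and let $\ell$ be affine. There are an index $e(\ell)$ and affine functions $\ell^i$, for $i\ne e(\ell)$, such that

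$$\ell^i(x_i)=\ell(x_i),\qquad0\le\ell-\ell^i\le\tfrac12\|\nabla\ell\|\ \text{ on }X,\qquad\|\nabla\ell^i\|^2\le(1-\tau^2/4)\|\nabla\ell\|^2 .$$

Appendix E turns each application of Lemma 6.6 into one step of an MDP. After about $\tau^{-2}\log N$ steps, the values barely depend on the parameter. An episode is informative only about the exceptional indices that it meets, and it meets at most one per step.

## 7 Conclusion

We have determined the minimax regret of RL with linear optimal action values and a shared parameter, over long horizons, up to a factor $2^{o(d)}$ and logarithms. The rate is $\sqrt K$, and each additional feature essentially doubles the number of episodes needed.

Our results leave open whether regret $2^{O(d)}\mathrm{poly}(H)\sqrt K$ is possible when each step has its own parameter $\theta^\star_h$. Stacking these vectors gives only a bound in dimension $dH$. They also leave open the sharp exponent for short horizons or few actions, and the case of adversarial initial states.

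## A Outline

Appendix B collects the notation. Appendix C completes the proof of Theorem 5.1. Appendix D proves Theorem 5.4, and Appendix E proves Theorem 5.2.

## B Notations

| Symbol | Meaning |
|---|---|
| $Y_k$, $g_k^\star$, $g_k(\theta)$ | return, true gap and predicted gap of episode $k$ |
| $\Theta_0$, $\theta^\circ$, $b$ | grid, grid point nearest to $\theta^\star$, and its error in (1) |
| $v$, $\sigma$ | target and resolution |
| $G_n$, $D_n$ | average predicted gap and observed deficit in a round |
| $L$, $\Lambda$ | number of scales, and $2^{d+2}$ |
| $\imath$, $\beta_n$ | $\log(4K^2/p)$ and $5\sqrt{\imath/n}$ |
| $N$, $\tau$, $e(\ell)$ | size of the antipodal set, its margin, and the exceptional index of $\ell$ |

## C Omitted proofs for the linear setting

### C.1 Proof of Lemma 6.2

Condition on the history before episode $k$, and write $\pi=\pi_k$. This policy is deterministic and Markov, so

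$$y_h=V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\ge0$$

is a function of $s_h^k$. Telescoping the Bellman equation gives

$$\mathbb E\Big[\sum_{h'\ge h}y_{h'}\,\Big|\,s_1^k,\dots,s_h^k\Big]=V_h^\star(s_h^k)-V_h^\pi(s_h^k)\le1. \tag{6}$$

Taking $h=1$ shows that $Z_k=Y_k+g_k^\star-J^\star$ has conditional mean zero.

We bound its moments as in Khas'minskii's lemma. For an integer $q\ge1$,

$$(g_k^\star)^q\le q!\sum_{h_1\le\dots\le h_q}y_{h_1}\cdots y_{h_q}.$$

Apply (6) to the sum over $h_q$, then to the sum over $h_{q-1}$, and so on. This gives $\mathbb E(g_k^\star)^q\le q!$. Since $|Z_k|\le1+g_k^\star$,

$$\mathbb E|Z_k|^q\le\sum_{j=0}^q\binom qj j!\le3\,q!.$$

For $|\lambda|\le1/2$, it follows that

$$\mathbb E\exp(\lambda Z_k)\le1+3\sum_{q\ge2}|\lambda|^q\le\exp(6\lambda^2).$$

Fix a set $W$ of $n\ge\imath$ consecutive episodes. The Chernoff bound with $\lambda=\pm\sqrt{\imath/(6n)}$ shows that

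$$\Big|\sum_{k\in W}Z_k\Big|\le2\sqrt{6n\imath}\le n\beta_n$$

except with probability $2\exp(-\imath)$. The variables $Y_k-J(\pi_k)$ are conditionally centered and bounded by $1$, so the same argument applies to them. There are at most $K^2$ sets $W$. The total failure probability is at most $4K^2\exp(-\imath)=p$. ∎

### C.2 Proof of Lemma 6.3

(a) If $n<\imath$, then $\beta_n>5$ and the claim follows from $v\le1$. Otherwise $J(\pi)\ge\bar Y_n-\beta_n$ on $\mathcal E$. As the round continues, $\bar Y_n\ge v-9d\beta_n$.

(b) Acceptance occurs at some $n\ge25\imath/\sigma^2\ge25$. Hence $\beta_{n-1}\le1.1\beta_n\le1.1\sigma$. Apply (a) with $n-1$.

(c) We prove by induction that every level with $\sigma\ge b$ starts with

$$0\le v-J^\star\le22d\sigma .$$

This holds at the first level, where $v=\sigma=1$.

Consider a phase of such a level in which $0\le v-J^\star\le\sigma$. At any cut we have $\beta_n>\sigma$. We also have $9d\beta_n<D_n\le1$, so $n\ge\imath$. By (1) and Lemma 6.2,

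$$|G_n(\theta^\circ)-D_n|=|G_n(\theta^\circ)+\bar Y_n-v|\le b+\beta_n+\sigma\le3\beta_n .$$

So $\theta^\circ$ survives every cut, and the phase does not fail.

A phase can therefore fail only if $v-J^\star>\sigma$. Lowering $v$ by $\sigma$ then preserves $v\ge J^\star$. After $22d-1$ failures we would have $v-J^\star\le\sigma$, so the fallback is not reached.

If the level ends, it ends by accepting a policy $\pi$. By (b),

$$v-J^\star\le v-J(\pi)\le11d\sigma=22d\,(\sigma/2),$$

which is the induction hypothesis for the next level. ∎

## D Misspecified Setting: Approximately Linear Advantages

Under Assumption 5.3, the offsets $w_h$ cancel in each action gap. Hence $|g_k(\theta^\star)-g_k^\star|\le2H\zeta$, and (1) holds with

$$b=2H\zeta+1/K .$$

Lemmas 6.1–6.3 and inequality (5) remain valid. We work on $\mathcal E$.

By Lemma 6.3(c), $v\ge J^\star$ until the first level with $\sigma<b$ begins. The resolutions of the remaining levels sum to at most $2b$, and each level lowers the target by at most $22d\sigma$. So at all times

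$$v\ge J^\star-44db. \tag{7}$$

No cut can occur at $\sigma=1$, since it would require $\beta_n>1$ and $9d\beta_n<1$. If the fallback is reached at resolution $\sigma$, there is therefore a policy $\pi$ that was accepted at resolution $2\sigma$. Moreover $\sigma<b$, by Lemma 6.3(c). Lemma 6.3(b) and (7) give

$$J(\pi)\ge J^\star-44db-22d\sigma\ge J^\star-66db .$$

Each episode before the fallback contributes at most $44db$ beyond its term in (5). Each later episode has regret at most $66db$. The total additional regret is at most $66dbK=66d+132\,dHK\zeta$, which proves Theorem 5.4. ∎

## E Proof of the lower bound

### E.1 Proof of Lemma 6.5

We use the following result.

**Theorem (Gerencsér and Harangi, 2019).** For every $k\ge2$ there are $2^{k-1}+1$ points in $\mathbb R^k$ of which any three form an acute triangle.

We apply it in a constant dimension, and combine many copies through a code and a sparse graph. Let $\delta=\eta/2$ and $r=\lceil2/\delta^2\rceil$. Fix $k$ so large that

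$$\frac{(1-\delta)(k-1)-1}{k+6r}>1-\eta. \tag{8}$$

Let $q=2^{k-1}$, and take points $y_1,\dots,y_q\in\mathbb R^k$ from the theorem. There is $\kappa>0$ such that $\langle y_i-y_j,y_i-y_l\rangle\ge\kappa$ whenever $j,l\ne i$. All these quantities depend only on $\eta$. Put $m=\lfloor(d-1)/(k+6r)\rfloor$ and $s=\lceil\delta m\rceil$.

**The code.** A Hamming ball of radius $s-1$ in $[q]^m$ has at most $2^mq^{\delta m}$ elements. Greedy selection gives a code $\mathcal C\subseteq[q]^m$ with minimum distance at least $s$ and $|\mathcal C|\ge2^{-m}q^{(1-\delta)m}$. By (8), $|\mathcal C|\ge N$ for large $d$.

**The graph.** For each $i\in[m]$, let $\Gamma(i)$ consist of $r$ independent uniform draws from $[m]$. Fix two $s$-element sets $T,T'\subseteq[m]$. The probability that $\Gamma(i)\cap T=\emptyset$ for all $i\in T'$ is at most $(1-\delta)^{rs}\le\exp(-2m)$. There are at most $4^m$ such pairs. We can thus fix $\Gamma$ so that

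$$|T|\ge s\quad\Longrightarrow\quad|\{i:\Gamma(i)\cap T=\emptyset\}|<s. \tag{9}$$

**The embedding.** For $x\in\mathcal C$, let $\psi(x)$ list the vectors $y_{x_1},\dots,y_{x_m}$. For each $i$ and each $i'\in\Gamma(i)$, append the six monomials $x_i^{\,j}x_{i'}^{\,j'}$ with $j\in\{0,1,2\}$ and $j'\in\{0,1\}$. This uses at most $m(k+6r)\le d-1$ coordinates, and $\|\psi(x)\|=O(\sqrt m)$.

**The functionals.** Fix distinct $a,a'\in\mathcal C$. Let $T=\{i:a_i\ne a_i'\}$, so that $|T|\ge s$. Let $T^+$ be the set of $i\notin T$ for which $\Gamma(i)$ meets $T$.

For $i\in T^+$, choose $i'\in\Gamma(i)\cap T$. Let $\lambda_i$ be the affine function on $\mathbb R$ with $\lambda_i(a_{i'})=1$ and $\lambda_i(a'_{i'})=-1$. Then $|\lambda_i|\le2q$ on $[q]$. With $A=(2q^3m+1)/\kappa$, define

$$F(x)=A\sum_{i\in T}\langle y_{a_i}-y_{a_i'},y_{x_i}\rangle-\sum_{i\in T^+}\lambda_i(x_{i'})(x_i-a_i)^2 .$$

This is a linear functional of $\psi(x)$ whose coefficient vector has norm $O(m^{3/2})$. The second sum vanishes at $a$ and at $a'$.

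Let $x\in\mathcal C\setminus\{a\}$. There are two cases.

- If $x$ differs from $a$ somewhere on $T$, then $F(a)-F(x)\ge A\kappa-2q^3m=1$.
- Otherwise $F(a)-F(x)=\sum_{i\in T^+}(x_i-a_i)^2$. The words $x$ and $a$ differ in at least $s$ positions, all outside $T$. By (9), one of them lies in $T^+$, so the sum is at least $1$.

The same two cases, now with $\lambda_i(a'_{i'})=-1$, give $F(x)-F(a')\ge1$ for $x\ne a'$.

Rescale the points to have norm at most $1/2$ and the functionals to have norm at most $1$. The margin is then $\Omega(m^{-2})$. Keeping any $N$ of the points completes the proof. ∎

### E.2 Proof of Lemma 6.6

If $\nabla\ell=0$, take $\ell^i=\ell$ and any $e(\ell)$. Otherwise let $w=\nabla\ell/\|\nabla\ell\|$. Call $i$ *good* if there is a vector $\nu$ with

$$\|\nu\|\le2,\qquad\langle\nu,w\rangle\le-\tau,\qquad\langle\nu,x_i-x\rangle\ge0\ \text{ for all }x\in X .$$

The diameter of $X$ is at most $1$, and so $\tau\le1$. Take $i\ne j$. If $\langle f_{ij},w\rangle\le0$, then $\nu=f_{ij}-\tau w$ shows that $i$ is good. If not, $\nu=-f_{ij}-\tau w$ shows that $j$ is good. Hence at most one index is not good. Let $e(\ell)$ be that index, or any index if all are good.

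For $i\ne e(\ell)$, with its vector $\nu$, set

$$\ell^i(x)=\ell(x)-\frac{\tau\|\nabla\ell\|}4\langle\nu,x_i-x\rangle .$$

The first two claims follow from $0\le\langle\nu,x_i-x\rangle\le2$ on $X$. For the third,

$$\Big\|w+\frac\tau4\nu\Big\|^2\le1-\frac{\tau^2}2+\frac{\tau^2}4=1-\frac{\tau^2}4 .\qquad∎$$

### E.3 Proof of Theorem 5.2

Take $X$ from Lemma 6.5. It suffices to treat

$$H=\lceil8\tau^{-2}\log(2N/\tau)\rceil=O(d^5),$$

because we can append steps with zero rewards and zero features. For large $d$ we have $N\ge64H$. Let $0<\alpha\le1/(4H^2)$.

**States and transitions.** The states form a finite tree, and each carries an affine function. The root carries $\ell_1=\alpha\langle f_{12},\cdot\rangle$. At a state carrying $\ell$, the $N-1$ actions are labelled by $i\ne e(\ell)$, and action $i$ leads to a child carrying $\ell^i$.

An episode thus produces $\ell_1\ge\ell_2\ge\dots\ge\ell_{H+1}$ on $X$. By Lemma 6.6,

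$$\|\nabla\ell_h\|\le\alpha,\qquad|\ell_h|\le H\alpha\ \text{ on }X,\qquad\|\nabla\ell_{H+1}\|\le\frac{\alpha\tau}{2N}. \tag{10}$$

**Rewards.** In the MDP $\mathcal M_j$, for $j\in[N]$, the reward at step $h$ is $1/H$ times a Bernoulli variable with mean $1/2+H\Delta_h$. Here

$$\Delta_h=\ell_{h+1}(x_j)-\max_i\ell_{h+1}^i(x_j)\quad(h<H),\qquad\Delta_H=\ell_{H+1}(x_j).$$

For $h<H$ we have $0\le\Delta_h\le\alpha/2$, and $\Delta_h=0$ unless $e(\ell_{h+1})=j$. All Bernoulli means lie in $[1/4,3/4]$, and all returns lie in $[0,1]$.

**Realizability.** Backward induction on $h$ gives

$$Q_h^\star(\ell,i)=\frac{H-h+1}{2H}+\ell^i(x_j).$$

This equals $\langle\phi_h(\ell,i),\theta^\star\rangle$ for

$$\theta^\star=(1,x_j),\qquad\phi_h(\ell,i)=\Big(\frac{H-h+1}{2H}+\ell^i(0),\ \nabla\ell^i\Big).$$

The features do not depend on $j$. We have $\|\theta^\star\|\le2$, and (10) gives $\|\phi_h\|\le1/2+(H+3/2)\alpha\le1$.

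**The cost of missing $j$.** Call $j$ *admissible* if $j\notin\{2,e(\ell_1)\}$. For admissible $j$,

$$J^\star=\tfrac12+\ell_1(x_j)\ge\tfrac12+\ell_1(x_2)+\alpha\tau .$$

Say that an episode *meets* $j$ if $e(\ell_h)=j$ for some $2\le h\le H$. If it does not, then by (10) its mean rewards sum to

$$\tfrac12+\ell_{H+1}(x_j)\le\tfrac12+\ell_{H+1}(x_2)+\tfrac{\alpha\tau}2\le J^\star-\tfrac{\alpha\tau}2. \tag{11}$$

Since transitions are deterministic, the mean rewards of every episode sum to at most $J^\star$.

**Information.** Let $\mathcal M_0$ have the same transitions, with $\Delta_h=0$ for $h<H$ and $\Delta_H=\ell_{H+1}(x_2)$. Write $\mathbb P_j$ for the law of $K$ episodes in $\mathcal M_j$.

Let $U_j$ count the pairs $(k,h)$ with $2\le h\le H$ and $e(\ell_h^k)=j$. Then $\sum_jU_j\le HK$. Bernoulli laws with means $u,u'\in[1/4,3/4]$ have divergence at most $\frac{16}3(u-u')^2$. The chain rule and (10) therefore give

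$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac43H^2\alpha^2\Big(\mathbb E_0U_j+\frac K{N^2}\Big). \tag{12}$$

**Part (a).** Set

$$\alpha=\min\Big\{\frac1{4H^2},\sqrt{\frac N{32H^3K}}\Big\}.$$

At least $N/2$ indices are admissible, so one of them has $\mathbb E_0U_j\le2HK/N\le K/4$. For this $j$, the right side of (12) is at most $4H^3\alpha^2K/N\le1/8$. By Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_j$ are within $1/4$ in total variation.

The expected number of episodes that meet $j$ in $\mathcal M_j$ is thus at most $K/2$. By (11),

$$\mathbb E_j\mathrm{Regret}(K)\ge\frac{\alpha\tau K}4\ge\frac\tau{24H^2}\min\{K,\sqrt{NK}\}.$$

Finally, $\tau/H^2=\Omega(d^{-12})$.

**Part (b).** Set $\alpha=8\epsilon/\tau$. This is at most $1/(4H^2)$ when $C$ is large enough. The output is a Markov policy or a mixture of such policies, so the law of its path is the same in all the MDPs. Let $\mathcal A_j$ be the event that one further path drawn from it meets $j$.

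By (11), an $\epsilon$-optimal policy in $\mathcal M_j$ meets an admissible $j$ with probability at least $3/4$. Hence $\mathbb P_j(\mathcal A_j)\ge9/16$.

On the other hand, $\sum_j\big(\mathbb E_0U_j/K+\mathbb P_0(\mathcal A_j)\big)\le2H$. Some admissible $j$ therefore has

$$\mathbb E_0U_j\le\frac{4HK}N,\qquad\mathbb P_0(\mathcal A_j)\le\frac{4H}N\le\frac1{16}.$$

For this $j$, the total variation distance is at least $1/2$. Pinsker's inequality and (12) give $1/2\le7H^3\alpha^2K/N$. Thus

$$K\ge\frac{N\tau^2}{896\,H^3\epsilon^2}=\Omega\Big(\frac{2^{(1-\eta)d}}{d^{19}\epsilon^2}\Big).\qquad∎$$
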